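# THE OPTIMAL COST OF REMOVING AVAILABILITY BIAS FROM MARKOV CHAIN SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unequal node availability biases Markov chain SGD, and the standard correction requires the availability rates. We determine the best convergence exponent that any algorithm can achieve when these rates are unknown, on rapidly mixing networks that are too large for the token to cover. The exponent depends on two numbers: a lower bound $p$ on the availability rates, and the probability $\rho$ that the token returns to a node it has just visited. After $T$ iterations, the minimax squared gradient norm is $T^{-\alpha+o(1)}$, where $\alpha=\min\{h,\,2h/(1+2h)\}$ and $h=h(p,\rho)$ is a harmonic measure in an explicit planar domain. There are two phase transitions. If $p+\rho\ge1$, the exponent is $2/3$, as with full availability. Below this threshold the exponent is smaller but positive. Once $h\le 1/2$, general non-convex problems have the same exponent as one-dimensional quadratics. The upper bound does not depend on the number of nodes, and the lower bound holds for all randomized algorithms.

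## 1 INTRODUCTION

We study the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\sum_{s\in\mathcal S}\pi(s)f_s(\mathbf x),$$

where each of $S=|\mathcal S|$ nodes holds a smooth function $f_s$. A token visits the nodes along a Markov chain $\{s_t\}$ with stationary distribution $\pi$. At each visit, node $s$ is *active* with probability $p^s$ and can then compute one gradient. Otherwise it only relays the token.

**Availability bias.** This model is due to Anonymous (2027). That paper proves that SGD with fixed weights $w^s$ has an error floor unless $p^sw^s$ is the same at all nodes. The choice $w^s=1/p^s$ removes the floor, but it presupposes the rates, and adaptive weights are left aside. In federated learning (FL), the rates can be estimated from long participation histories. A token on a large network has no such histories. It never meets most nodes, and it meets a typical visited node only a few times. We ask whether the bias can still be removed, and at what cost.

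**Returns of the token.** A walk that has just left a node often comes straight back. Let $\rho_s(\tau)$ be the probability that the chain started at $s$ returns to $s$ within $\tau$ steps, and suppose $\rho_s(\tau)\ge\rho$ for all $s$. Algorithm 1 turns these returns into repeated trials at one node. It observes the chain and never steers it.

> **Algorithm 1: One probe**
> 1. Let the chain mix, and mark the current node $s$. This is visit 1.
> 2. At visit $i$, record the status $\delta_i\in\{0,1\}$ of $s$. If $\delta_i=1$, one gradient of $f_s$ may be queried.
> 3. With probability $1-\rho/\rho_s(\tau)$, stop. Otherwise follow the token for at most $\tau$ steps. If it returns to $s$, go to Line 2 for the next visit. If it does not, stop.

The number $N$ of visits satisfies $\mathbb P(N\ge n)=\rho^{n-1}$. Give the probe the weight $\rho^{-(n-1)}$ if its first active visit is the $n$th, and weight zero if there is none. This weight has mean one for every value of $p^s$. Its second moment is $\sum_{n\ge1}p^s((1-p^s)/\rho)^{n-1}$, which is finite exactly when $p^s+\rho>1$. We show that this threshold is a property of the problem, and we find the optimal exponent on both sides of it.

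**Contributions.**

- Theorem 1 removes the availability bias at a polynomial rate that is independent of $S$, for all $p,\rho>0$, without knowledge of the rates.
- Theorem 2 gives a matching lower bound for all randomized algorithms. It holds for each sufficiently transient chain separately. Corollary 1 states the resulting exponent, and Theorem 3 treats strongly convex objectives.
- Our algorithm learns a correction to its weights from the gradients along its own trajectory. Below the threshold, this is polynomially faster than the direct combination of accurate weights with variance reduction.

## 2 RELATED WORKS

### 2.1 Intermittent Availability and Markovian SGD

Wang & Ji (2024) estimate unknown participation rates in FL, and Xiang et al. (2026) handle non-stationary rates. In both, every client has an opportunity to participate in every round or window. Even (2023), Beznosikov et al. (2023) and Sun & Wei (2025) analyze Markovian sampling when all nodes are available.

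### 2.2 Estimating the Unseen

Reweighting respondents by their availability on other occasions goes back to Politz & Simmons (1949). Dividing by survival probabilities is a standard debiasing device (Rhee & Glynn, 2015). Chebyshev approximation gives optimal estimators of support size (Wu & Yang, 2019) and of latent proportions in Poisson mixtures (Ali, 2026). Lee & Kennedy (2026) study smooth binomial mixtures.

Closest to our statistical arguments are Polyanskiy et al. (2017) and Polyanskiy & Wu (2019). They relate the estimation of linear functionals to extremal problems in complex analysis and find phase transitions in several models. Our use of Bernstein ellipses follows the theory of stable extrapolation (Demanet & Townsend, 2019).

### 2.3 Non-convex Stochastic Optimization

Our upper bound uses recursive gradient estimation (Nguyen et al., 2017; Fang et al., 2018) and a multilevel decomposition (Giles, 2015; Hu et al., 2021). Its calibration step is the multiaccuracy update of Hébert-Johnson et al. (2018), which Kim et al. (2022) connect with propensity weighting. Our lower bound uses gated chains (Carmon et al., 2020; Arjevani et al., 2023). The idea of hiding each stage in weakly biased signs, which preserves the smoothness of each component, appears in Peng et al. (2026).

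## 3 CONVERGENCE ANALYSIS

**Notations.** Positive constants $c,C$, and those in $\mathcal O(\cdot)$, may depend on the fixed parameters $p,\rho,L,F_0,\varsigma,h',\pi_0,\mu_0$ introduced below. They do not depend on $T$, $S$, $d$ or the chain. The notation $\tilde{\mathcal O}$ also hides powers of $\log(1/\varepsilon)$.

### 3.1 Assumptions

**Assumption 1.** *The chain is finite, irreducible and aperiodic. It has transition matrix $M$, stationary distribution $\pi$, and mixing time $\tau_{\rm mix}$ to total variation distance $1/4$. Its initial law is arbitrary and fixed.*

**Assumption 2.** *Every $\nabla f_s$ is $L$-Lipschitz, and $f(\mathbf 0)-f_*\le F_0$, where $f_*=\inf f$.*

**Assumption 3.** *$\|\nabla f_s(\mathbf x)-\nabla f(\mathbf x)\|\le\varsigma$ for all $s$ and $\mathbf x$.*

**Assumption 4.** *The statuses $\delta_t^s\sim\mathrm{Bernoulli}(p^s)$ are independent of each other and of the chain. The rates lie in $I:=[p,1]$, where $0<p<1$.*

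An algorithm knows $M,p,L,F_0,\varsigma$, but not the rates. At each iteration $t=0,\dots,T-1$ it sees $s_t$ and $\delta_t^{s_t}$. If $\delta_t^{s_t}=1$, it may query the value and gradient of $f_{s_t}$ at one point. It has unlimited memory and randomness, and it outputs a point $\hat{\mathbf x}$. The minimax error is

$$\mathcal R_T(M):=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\{f_s\},\{p^s\}}\mathbb E\|\nabla f(\hat{\mathbf x})\|^2 .$$

**Definition 1 (Exponents).** *For $z\in\mathbb C$ and $0<\rho<1$, let*

$$\Lambda(z):=\inf_{p\le u<1}\left(\frac{|z|^2}{u}+\frac{|1-z|^2}{1-u}\right),\qquad D_\rho:=\{z:\Lambda(z)<1/\rho\}.$$

*The domain $D_\rho$ is bounded, convex and contains $I$. It contains $0$ exactly when $p+\rho<1$. In that case, let $h(p,\rho)$ be the probability that planar Brownian motion started at $0$ leaves $D_\rho$ before hitting $I$. Otherwise let $h(p,\rho)=1$. Finally, let*

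$$\alpha(h):=\min\left\{h,\ \frac{2h}{1+2h}\right\}.$$

### 3.2 Main Results

**Theorem 1.** *Let $0<h'<h(p,\rho)$. Under Assumptions 1–4, if an integer $\tau\ge\tau_{\rm mix}$ satisfies $\min_s\rho_s(\tau)\ge\rho$, then for all $T\ge1$,*

$$\mathcal R_T(M)\le C\,(\tau/T)^{\alpha(h')}.$$

*The algorithm uses only gradients.*

*Proof ideas.* Put $\kappa=1/h'-1$. A contour integral gives probe weights with bias $\eta$ and second moment $\mathcal O(\eta^{-2\kappa})$. To reach gradient norm $\varepsilon$, we descend with inexpensive weights of bias about $\sqrt\varepsilon$ and learn the remaining correction as a function of the node. More accurate weights are consulted only when descent stalls. One potential function controls both the objective and the error of the learned correction. See Appendix A. □

**Theorem 2.** *Let $h(p,\rho)<h'<1$, or let $h'=1$. Let $\pi_0>0$. For every $T\ge C$ and every chain satisfying Assumption 1 and $\pi(\{s:\rho_s(T)\le\rho\})\ge\pi_0$,*

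$$\mathcal R_T(M)\ge c\,T^{-\alpha(h')}/\log^4T .$$

*For $h'=1$, this holds even if all nodes are always available.*

*Proof ideas.* The algorithm must discover $K$ sign vectors in order. Each node holds random signs whose majority agreement with the hidden vectors is correlated with the node's availability rate. We choose this correlation so that it almost cancels among the nodes that have been seen active. Optimizing over $K$ gives the two branches of $\alpha$. See Appendix B. □

Since $h$ is continuous in $\rho$ (Lemma 1), letting $h'\to h(p,\rho)$ in the two theorems gives the exact exponent.

**Corollary 1.** *Let $0<\rho<1$. Let $M_T$ be chains and $\tau_T=T^{o(1)}$ be integers with $\tau_T\ge\tau_{\rm mix}(M_T)$. Suppose that $\min_s\rho_s(\tau_T)\ge\rho-o(1)$, and that $\rho_s(T)\le\rho+o(1)$ uniformly on a set whose stationary mass is bounded away from zero. Then*

$$\mathcal R_T(M_T)=T^{-\alpha(h(p,\rho))+o(1)}.$$

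**Theorem 3.** *Restrict $f$ to be $\mu_0$-strongly convex, where $0<\mu_0\le L$. Under the hypotheses of Theorem 1, the minimax error is at most $C(\tau/T)^{h'}$. Under those of Theorem 2 with $h'<1$, it is at least $cT^{-h'}$, already for one-dimensional quadratics.*

### 3.3 Implications

**Three regimes.** By Lemma 1, there is a unique $\rho_*\in(0,1-p)$ with $h(p,\rho_*)=1/2$. Table 1 lists the resulting regimes.

Table 1: The minimax exponent in Corollary 1.

| Return probability | Exponent | Interpretation |
|---|---|---|
| $\rho\ge1-p$ | $2/3$ | Same as with full availability |
| $\rho_*<\rho<1-p$ | $2h/(1+2h)$ | Debiasing and non-convexity both have a cost |
| $\rho\le\rho_*$ | $h$ | Same as for one-dimensional quadratics |

**Correlation helps.** Lemma 1 also gives

$$h(p,\rho)\sim\frac{2}{\log(1/\rho)}\,\log\frac{1+\sqrt p}{1-\sqrt p}\qquad(\rho\to0).\tag{1}$$

For independent uniform sampling with $S/T\to\infty$, Theorem 2 applies with every $\rho>0$, so no polynomial rate is possible. A rapidly mixing chain with any fixed positive return probability does admit a polynomial rate.

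### 3.4 Comparisons with Related Works

**Comparison with Anonymous (2027) and with FL.** Anonymous (2027) obtains the rate $T^{-1/2}$ with known availability rates, and a lower bound for SGD with fixed weights. Our bounds concern unknown rates and all algorithms. The estimators of Wang & Ji (2024) use repeated observations of every client, and a token needs at least $S$ iterations to make one such observation per node. Theorem 1 is informative when $T\ll S$.

**Comparison with variance reduction.** The exponent $2/3$ is the familiar one for variance reduction (Fang et al., 2018; Arjevani et al., 2023). Here we determine exactly when it survives unknown availability. The usual analysis, applied with our weights of bias $\varepsilon$, needs $\varepsilon^{-3-2\kappa}$ probes. This gives the exponent $2h/(2+h)$, which is smaller than $\alpha(h)$ whenever $h<1$.

**Comparison with Polyanskiy & Wu (2019).** They characterize the risk of estimating a linear functional by a modulus of continuity, which must then be evaluated in each model. The scalar problem behind Theorem 3 is of this type, and Lemmas 3 and 5 determine its exponent. The non-convex problem involves many adaptively chosen vector functionals, and the second transition arises there.

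## 4 EXAMPLES

**The persistent chain.** The experiments of Anonymous (2027) use $M=\rho\mathbf I+(1-\rho)\mathbf 1\mathbf 1^{\mathsf T}/S$. For fixed $0<\rho<1$ its mixing time is bounded, and $\rho\le\rho_s(1)\le\rho_s(T)\le\rho+T/S$. Corollary 1 therefore applies whenever $S/T\to\infty$.

**Regular expanders.** Consider simple random walk on $k$-regular graphs, with $k\ge3$ fixed. Suppose the girth $g$ tends to infinity, all nontrivial eigenvalues have modulus at most a fixed $\lambda<1$, and $T\ll S\le T^{\mathcal O(1)}$. Then $\tau_{\rm mix}=\mathcal O(\log T)$.

Before time $g$, returns have the same law as on the $k$-regular tree, whose total return probability is $1/(k-1)$. Later returns up to time $T$ have probability at most $T/S+\lambda^g/(1-\lambda)=o(1)$. Thus Corollary 1 applies with $\rho=1/(k-1)$. The exponent $2/3$ is attainable if and only if $p\ge(k-2)/(k-1)$.

## 5 CONCLUSION

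On large, rapidly mixing networks, the return probability of the token determines the exponent at which an unknown availability bias can be removed. The result has three limitations. The bounds match up to $T^{o(1)}$, and only when the mixing time is subpolynomial. The algorithm uses the return probabilities of the chain and stores past iterates. The lower bound assumes that the token cannot be steered and that availability is revealed only at visits.

# APPENDIX

## A PROOF OF THEOREM 1

### A.1 Preliminaries

The function $\Lambda$ is a partial infimum of a jointly convex function, so it is convex and continuous. By Cauchy–Schwarz, $\Lambda(z)\ge(|z|+|1-z|)^2$. Also $\Lambda=1$ on $I$ and $\Lambda(0)=1/(1-p)$. These facts give the claims in Definition 1.

Let $U_\rho$ be the continuous function that is $0$ on $I$, is $1$ outside $D_\rho$, and is harmonic on $D_\rho\setminus I$. Then $h(p,\rho)=U_\rho(0)$.

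**Lemma 1.** *The map $\rho\mapsto h(p,\rho)$ is continuous on $(0,1)$. On $(0,1-p)$ it is strictly increasing, with values in $(0,1)$. It satisfies (1).*

*Proof.* Let $\rho'<\rho$ and $k=(1/\rho-1)/(1/\rho'-1)$. The function $(\Lambda-1)/(1/\rho'-1)$ is subharmonic and agrees with $U_{\rho'}$ on $I\cup\partial D_{\rho'}$. Hence $U_{\rho'}\ge k$ outside $D_\rho$. The maximum principle gives $kU_\rho\le U_{\rho'}\le U_\rho$, which proves continuity. The strong maximum principle gives the strict statements.

Let $g$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. As $\rho\to0$, we have $g=\frac12\log(1/\rho)+O_p(1)$ on $\partial D_\rho$. Also $g(0)=\log\frac{1+\sqrt p}{1-\sqrt p}$. Comparing $U_\rho$ with multiples of $g$ proves (1). □

Let $E_R=\{(w+w^{-1})/2:1\le|w|<R\}$ be the Bernstein ellipse. The Chebyshev polynomials satisfy $\mathsf T_n((w+w^{-1})/2)=(w^n+w^{-n})/2$.

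**Lemma 2.** *Let $p+\rho<1$. There are $R>1$ and a conformal bijection $\varphi:D_\rho\to E_R$ with $\varphi(I)=[-1,1]$ and $\varphi(0)=-(r+r^{-1})/2$, where $r=R^{h(p,\rho)}$. Consequently,*

$$|\mathsf T_n\circ\varphi|\le1\ \text{on }I,\qquad|\mathsf T_n\circ\varphi|\le R^n\ \text{on }D_\rho,\qquad r^n/2\le|\mathsf T_n(\varphi(0))|\le r^n.\tag{2}$$

*Proof.* Let $\omega$ and $\omega_R$ be the Riemann maps of $D_\rho$ and $E_R$ onto the unit disk. Normalize them to vanish with positive derivative at $p$ and at $-1$, respectively. By uniqueness they commute with conjugation, so they are real and increasing on the real axis.

The hyperbolic distance between $-1$ and $1$ in $E_R$ varies continuously from $\infty$ to $0$ as $R$ runs over $(1,\infty)$. Choose $R$ with $\omega_R(1)=\omega(1)$, and put $\varphi=\omega_R^{-1}\circ\omega$. Write $\varphi=(w+w^{-1})/2$ with $|w|\ge1$. Then $\log|w|/\log R$ solves the Dirichlet problem that defines $U_\rho$. Evaluating at $0$ gives the value of $r$. □

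### A.2 Supporting Lemmas

An *ideal probe* draws $s\sim\pi$, an independent $N$ with $\mathbb P(N\ge n)=\rho^{n-1}$, and conditionally independent statuses $\delta_1,\dots,\delta_N\sim\mathrm{Bernoulli}(p^s)$. We write $\mathbb E_u$ for expectation when $p^s=u$. Throughout this appendix, $\kappa=1/h'-1>0$.

**Lemma 3 (Weights).** *For each $\eta\in(0,1)$ there is a real function $W$ of $(N,\delta_1,\dots,\delta_N)$ that vanishes unless $N\ge3$ and $\delta_1\delta_2\delta_3=1$, and that satisfies, for all $u\in I$,*

$$|\mathbb E_uW-1|\le\eta,\qquad\mathbb E_uW^2\le V(\eta):=C\eta^{-2\kappa},\qquad|W|\le2V(\eta)/\eta .$$

*Proof.* **Approximating $u^{-3}$.** By Lemma 1, choose $\rho''<\rho'<\min\{\rho,1-p\}$ with $h'':=h(p,\rho'')>h'$. Apply Lemma 2 to $D_{\rho''}$, and put $e_n=\mathsf T_n\circ\varphi/\mathsf T_n(\varphi(0))$.

Near $0$, we have $\mathsf T_n\circ\varphi=(w^n+w^{-n})/2$ with $w$ analytic. Hence $|e_n'(0)|\le Cn$ and $|e_n''(0)|\le Cn^2$. The quadratic Taylor polynomial $Q_n$ of $1/e_n$ at $0$ therefore has coefficients of size $\mathcal O(n^2)$. The function $\psi(z)=(1-e_n(z)Q_n(z))/z^3$ is analytic on $D_{\rho''}$, and (2) gives

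$$|u^3\psi(u)-1|\le Cn^2r^{-n}\ \text{ on }I,\qquad|\psi|\le Cn^2r^{n(1/h''-1)}\ \text{ on }\partial D_{\rho'} .$$

Take the least $n\ge1$ for which the first bound is at most $\eta/2$. Since $1/h''-1<\kappa$, the second bound is then at most $C\eta^{-\kappa}$.

**Estimating the Cauchy kernel.** Fix $\zeta\in\partial D_{\rho'}$. The infimum defining $\Lambda(\zeta)=1/\rho'$ is attained at $u_*=\max\{p,\ |\zeta|/(|\zeta|+|1-\zeta|)\}$. Set

$$\lambda_1=\rho'\bar\zeta/u_*,\qquad\lambda_0=\rho'(1-\bar\zeta)/(1-u_*).$$

Then $\lambda_1\zeta+\lambda_0(1-\zeta)=1$. Either $|\lambda_1|=|\lambda_0|$, or $u_*=p$ and $|\lambda_1|\le|\lambda_0|$. In both cases, for $u\in I$,

$$u|\lambda_1|^2+(1-u)|\lambda_0|^2\le u_*|\lambda_1|^2+(1-u_*)|\lambda_0|^2=\rho'.\tag{3}$$

Let $m_u=u\lambda_1+(1-u)\lambda_0$. Then $|m_u|\le\sqrt{\rho'}<1$ and $1-m_u=(\lambda_1-\lambda_0)(\zeta-u)$. In particular, $|\lambda_1-\lambda_0|\le2/\operatorname{dist}(I,\partial D_{\rho'})$. Define

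$$Y_\zeta=(\lambda_1-\lambda_0)\sum_{k\ge0}\frac{\mathbb 1\{N\ge k+3\}}{\rho^{k+2}}\;\delta_1\delta_2\delta_3\prod_{i=4}^{k+3}\lambda_{\delta_i}.$$

The $k$th term of the sum has mean $u^3m_u^k$. By (3), its second absolute moment is at most $\rho^{-2}(\rho'/\rho)^k$. Summing in $L^2$ gives $\mathbb E_uY_\zeta=u^3/(\zeta-u)$ and $\mathbb E_u|Y_\zeta|^2\le C$.

**Integrating.** With $2\pi\mathrm i$ denoting the usual constant, put

$$\tilde W=\operatorname{Re}\frac1{2\pi\mathrm i}\oint_{\partial D_{\rho'}}\psi(\zeta)Y_\zeta\,d\zeta .$$

Cauchy's formula gives $\mathbb E_u\tilde W=\operatorname{Re}u^3\psi(u)$, which is within $\eta/2$ of $1$. Minkowski's inequality gives $\mathbb E_u\tilde W^2\le V(\eta)$. Let $W$ be $\tilde W$ clipped to $[-b,b]$, where $b=2V(\eta)/\eta$. Clipping changes the mean by at most $\mathbb E_u\tilde W^2/b\le\eta/2$. □

Whenever $W\ne0$, the probe supplies gradients of the same $f_s$ at three chosen points.

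**Lemma 4 (Simulation).** *Let $0<\gamma<1/2$. Under the hypotheses of Theorem 1, $n$ runs of Algorithm 1 can be coupled with $n$ independent ideal probes so that, with probability at least $1-\gamma$, they coincide and take $\mathcal O(n\tau\log(n/\gamma))$ iterations.*

*Proof.* In Line 1, wait $k\tau$ steps, where $k=\lceil\log_2(2n/\gamma)\rceil$. Given the past, the marked node has law within $2^{-k}$ of $\pi$ in total variation (Levin & Peres, 2017, Section 4.5). Given the marked node, the strong Markov property shows that each visit is followed by another with probability exactly $\rho$. The statuses have the required law by Assumption 4. The coupling thus fails with probability at most $\gamma/2$.

A probe takes at most $(k+N)\tau$ iterations. Except with probability $\gamma/2$, all $n$ ideal probes have $N=\mathcal O(\log(n/\gamma))$. □

We also use the following consequence of Pinelis (1994, Theorem 3.4). Let a martingale in a Euclidean space start at zero, with increments of norm at most $b$ and conditional second moments summing to at most $v$. Its norm ever reaches $t$ with probability at most

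$$2\exp\big(-t^2/(2v+2bt/3)\big).\tag{4}$$

### A.3 Proof of Theorem 1

After dividing all $f_s$ by a constant, we may assume $L\le1$, $F_0\le1/16$ and $\varsigma\le1/2$. Since $\|\nabla f\|^2\le2(f-f_*)$,

$$f(\mathbf x)-f_*\le1/8\quad\Longrightarrow\quad\|\nabla f_s(\mathbf x)\|\le1\ \text{ for all }s.\tag{5}$$

We first work with ideal probes. Let $\varepsilon$ be sufficiently small.

**Step 1: The algorithm.** Set

$$J=\left\lceil\tfrac12\log_2\tfrac1\varepsilon\right\rceil,\qquad\varepsilon_1=\frac\varepsilon J,\qquad\eta_j=\frac{2^{-j}\sqrt\varepsilon}{3J},\qquad\beta_j=96J\eta_j^2 .$$

Sums over $j$ run from $1$ to $J$. We have

$$\varepsilon\le\eta_0\le\tfrac14,\qquad\frac{\varepsilon_1}6<\eta_J\le\frac{\varepsilon_1}3,\qquad\sum_j\beta_j\le\frac{32\varepsilon}{9J}.\tag{6}$$

For $0\le j\le J$, let $W_j$ be the weight of Lemma 3 with $\eta=\eta_j$. Put $V_j=V(\eta_j)$ and $\bar w_j(s)=\mathbb E_{p^s}W_j$. For functions $\xi,\xi':\mathcal S\to\mathbb R$, define

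$$\langle\xi,\xi'\rangle_*=\sum_s\pi(s)\bar w_0(s)\xi(s)\xi'(s),\qquad G(\mathbf x,\xi)=\sum_s\pi(s)\bar w_0(s)\xi(s)\nabla f_s(\mathbf x).$$

The first expression is an inner product, because $3/4\le\bar w_0\le5/4$. The unknown corrections are

$$\Delta_j=\frac{\bar w_j-\bar w_{j-1}}{\bar w_0}\quad(1\le j<J),\qquad\Delta_J=\frac{1-\bar w_{J-1}}{\bar w_0}.$$

They satisfy

$$\nabla f(\mathbf x)=G\Big(\mathbf x,1+\sum_j\Delta_j\Big),\qquad\|\Delta_j\|_*^2\le\tfrac43(3\eta_j)^2=12\eta_j^2.\tag{7}$$

For $\mathbf v\ne\mathbf 0$, let $\ell_{\mathbf x,\mathbf v}(s)=\langle\mathbf v/\|\mathbf v\|,\nabla f_s(\mathbf x)\rangle$. Algorithm 2 maintains functions $\xi_j$ as formal linear combinations of these. It stores their coefficients and the pairs $(\mathbf x,\mathbf v)$.

> **Algorithm 2: Descent with calibrated weights**
>
> Start from $\mathbf x=\mathbf 0$ and $\xi_1=\dots=\xi_J=0$. Repeat the following round.
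> 1. Compute an estimate $\mathbf v$ of $G(\mathbf x,1+\sum_j\xi_j)$.
> 2. *(Descent.)* If $\|\mathbf v\|\ge3\varepsilon$, set $\xi_j\leftarrow\xi_j-\varepsilon\beta_j\ell_{\mathbf x,\mathbf v}$ for all $j$, then set $\mathbf x\leftarrow\mathbf x-\varepsilon\mathbf v/\|\mathbf v\|$, and end the round.
> 3. *(Calibration.)* For $j=1,\dots,J$ in order, compute an estimate $\mathbf e$ of $G(\mathbf x,\xi_j-\Delta_j)$. If $\|\mathbf e\|\ge3\varepsilon_1$, set $\xi_j\leftarrow\xi_j-\varepsilon_1\ell_{\mathbf x,\mathbf e}$ and end the round immediately.
> 4. If no level was updated, return $\mathbf x$.

Call an estimate *accurate* if its error is at most $\varepsilon$ in Line 1, or at most $\varepsilon_1$ in Line 3.

**Step 2: The potential.** Suppose that all estimates so far are accurate. Let

$$\Psi=f(\mathbf x)-f_*+\sum_j\frac{\|\xi_j-\Delta_j\|_*^2}{2\beta_j}.$$

Initially $\Psi\le1/16+1/16=1/8$, by (7). As long as $\Psi\le1/8$, (5) gives $\|\ell\|_*^2\le2$ for the function $\ell$ used in an update.

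In a descent step, smoothness and (7) bound the change of $\Psi$ by

$$-\varepsilon\Big\langle1+\sum_j\Delta_j,\ \ell\Big\rangle_*+\frac{\varepsilon^2}2-\varepsilon\sum_j\langle\xi_j-\Delta_j,\ell\rangle_*+\varepsilon^2\sum_j\beta_j .$$

The unknown functions $\Delta_j$ cancel. Accuracy gives $\langle1+\sum_j\xi_j,\ell\rangle_*\ge\|\mathbf v\|-\varepsilon\ge2\varepsilon$. Hence $\Psi$ decreases by at least $\varepsilon^2$.

In a calibration at level $j$, accuracy gives $\langle\xi_j-\Delta_j,\ell\rangle_*\ge2\varepsilon_1$. Hence $\Psi$ decreases by at least $(4\varepsilon_1^2-2\varepsilon_1^2)/(2\beta_j)=\varepsilon_1^2/\beta_j$.

By induction, $0\le\Psi\le1/8$ throughout. This has four consequences.

(a) All local gradients at all iterates have norm at most $1$.

(b) There are at most $1/(8\varepsilon^2)$ descent steps and at most $\beta_j/(8\varepsilon_1^2)$ calibrations at level $j$. By (6), there are at most $\varepsilon^{-2}$ rounds.

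(c) The absolute values of all coefficients stored in $\xi_1,\dots,\xi_J$ sum to at most

$$\sum_j\left(\frac{\beta_j}{8\varepsilon}+\frac{\beta_j}{8\varepsilon_1}\right)\le\frac J{4\varepsilon}\cdot\frac{32\varepsilon}{9J}<1 .$$

(d) At termination, (7) gives $\|\nabla f(\mathbf x)\|\le4\varepsilon+4J\varepsilon_1=8\varepsilon$.

**Step 3: The estimates.** By (c), one gradient of $f_s$ gives an unbiased estimate $\hat\xi_j(s)\in[-1,1]$ of $\xi_j(s)$. To obtain it, select a stored term with probability equal to the absolute value of its coefficient, evaluate its function $\ell$ at $s$, and multiply by the sign of the coefficient. With the remaining probability, return zero. In the same way, one gradient gives an unbiased estimate $\hat w(s)\in[0,2]$ of $w(s):=1+\sum_j\xi_j(s)$. These selections are independent of the probe.

Let $A=C\log(1/\varepsilon)$ with $C$ large. Every average below uses fresh probes.

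*Line 3.* Average $\lceil AV_j/\varepsilon_1^2\rceil$ samples of

$$\big(W_0\hat\xi_j(s)-W_j+W_{j-1}\big)\nabla f_s(\mathbf x).$$

The mean is $G(\mathbf x,\xi_j-\Delta_j)$ if $j<J$, and is within $\eta_J\le\varepsilon_1/3$ of it if $j=J$. A sample has second moment at most $9V_j$ and norm at most $6V_j/\eta_j\le36V_j/\varepsilon_1$. Thus (4) applies with $t=\varepsilon_1/2$, $v=9\varepsilon_1^2/A$ and $b=72\varepsilon_1/A$.

*Line 1.* Divide the rounds into periods of length $\lceil1/\varepsilon\rceil$. At the start of a period, let $\mathbf v$ be the average of $\lceil AV_0/\varepsilon^2\rceil$ samples of $W_0\hat w(s)\nabla f_s(\mathbf x)$.

A round changes $(\mathbf x,w)$ to $(\mathbf x',w-a\ell)$, where $\|\mathbf x'-\mathbf x\|\le\varepsilon$ and $0\le a\le\varepsilon$, and where $\ell(s)$ is determined by $\nabla f_s(\mathbf x)$. Within a period, add to $\mathbf v$ the average of $\lceil AV_0/\varepsilon\rceil$ samples of

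$$W_0\Big[\hat w(s)\big(\nabla f_s(\mathbf x')-\nabla f_s(\mathbf x)\big)-a\,\ell(s)\nabla f_s(\mathbf x')\Big].$$

Such a sample uses three gradients. It has mean $G(\mathbf x',w-a\ell)-G(\mathbf x,w)$ and norm at most $3\varepsilon|W_0|$.

The error of $\mathbf v$ within a period is therefore a sum of martingale differences, one per probe. Their conditional second moments sum to at most $4\varepsilon^2/A+\varepsilon^{-1}\cdot9\varepsilon^3/A=13\varepsilon^2/A$. Since $|W_0|\le2V_0/\varepsilon$, each difference has norm at most $12\varepsilon/A$. Thus (4) applies with $t=\varepsilon$.

Stop all these martingales at the first inaccurate estimate, so that (a)–(c) hold whenever a sample is drawn. A union bound over at most $(J+1)\varepsilon^{-2}$ estimates shows that all are accurate with probability at least $1-\varepsilon^4$.

**Step 4: The cost.** Line 1 uses $\tilde{\mathcal O}(V_0\varepsilon^{-3})=\tilde{\mathcal O}(\varepsilon^{-3-\kappa})$ probes in total.

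Level $j$ of Line 3 is reached only in the last round or in a round that calibrates a level $i\ge j$. By (b) and (6), this happens at most

$$1+\sum_{i\ge j}\frac{\beta_i}{8\varepsilon_1^2}=\mathcal O(J\eta_j^2/\varepsilon_1^2)$$

times. So level $j$ uses $\tilde{\mathcal O}(\eta_j^{2-2\kappa}\varepsilon^{-4})$ probes. Since $\varepsilon_1/6<\eta_j\le\sqrt\varepsilon$, the total number of probes is

$$\tilde{\mathcal O}\big(\varepsilon^{-3-\kappa}+\varepsilon^{-2-2\kappa}\big)=\tilde{\mathcal O}\big(\varepsilon^{-2/\alpha(h')}\big).$$

By Lemma 4 with $\gamma=\varepsilon^4$, these take $\tilde{\mathcal O}(\tau\varepsilon^{-2/\alpha(h')})$ iterations. If the round, probe or iteration budget is exceeded, or if (c) fails, halt and return the current point. The output is always within distance $1/\varepsilon$ of $\mathbf 0$, so its squared gradient norm is $\mathcal O(\varepsilon^{-2})$. Together with (d), this gives $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2=\mathcal O(\varepsilon^2)$.

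The function $\alpha$ is strictly increasing. Running the argument with a slightly larger $h'<h(p,\rho)$ therefore absorbs the logarithms. This proves the theorem for large $T/\tau$. For bounded $T/\tau$, output $\mathbf 0$. □

## B PROOF OF THEOREM 2

### B.1 Preliminaries

Let $\mathcal A=\{s:\rho_s(T)\le\rho\}$, and let $N_s$ count the visits to $s$ during the $T$ iterations. For $s\in\mathcal A$, the strong Markov property gives $\mathbb P(N_s\ge n)\le\mathbb P(N_s\ge1)\rho^{n-1}$, under any initial law. We sum over $s$, and separately sum over $n$ for the stationary chain, to obtain

$$\sum_{s\in\mathcal A}\mathbb P(N_s=n)\le T\rho^{n-1}\quad(n\ge1),\qquad\max_{s\in\mathcal A}\pi(s)\le\frac1{(1-\rho)T}.\tag{8}$$

Write $q_{n,a}(z)=z^a(1-z)^{n-a}$.

### B.2 Supporting Lemmas

**Lemma 5 (A prior on the rates).** *For every $0<\eta\le c$, there are a probability measure $\mu$ on $I$ and a function $\phi:I\to[-\frac12,\frac12]$ such that $\int\phi\,d\mu=\eta$ and*

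$$\sum_{n\ge1}n^2\rho^{n-1}\chi_n\le C\eta^{2/h'},\qquad\text{where}\quad\chi_n:=\sum_{a=1}^n\binom na\frac{(\int q_{n,a}\phi\,d\mu)^2}{\int q_{n,a}\,d\mu}$$

*and $0/0=0$.*

*Proof.* If $h'=1$, let $\mu$ be the point mass at $1$ and let $\phi=\eta$. Then $\chi_n=\eta^2$.

Otherwise, use Lemma 1 to choose $\rho'\in(\rho,1-p)$ with $h(p,\rho')\le h'$. Apply Lemma 2 to $D_{\rho'}$, so that $R\ge r^{1/h'}$. Let $k\ge1$ be the largest integer with $r^k\le1/(4\eta)$.

Consider the nodes $t_0,\dots,t_k\in[-1,1]$ at which $|\mathsf T_k|=1$, in increasing order. Let $l_0,\dots,l_k$ be the values of their Lagrange basis polynomials at $\varphi(0)$. Since $\varphi(0)<-1$, the $l_i$ alternate in sign, and so do the $\mathsf T_k(t_i)$. Therefore

$$\sum_il_i=1,\qquad\sum_i|l_i|=|\mathsf T_k(\varphi(0))|\le r^k .$$

Let $\sigma$ be the signed measure with mass $\eta l_i$ at $\varphi^{-1}(t_i)$. Then $\sigma(I)=\eta$ and $|\sigma|(I)\le1/4$. Put

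$$\mu=2|\sigma|+\big(1-2|\sigma|(I)\big)\mathrm{Unif}(I),\qquad\phi=d\sigma/d\mu .$$

Then $|\phi|\le1/2$ and $\mu\ge\frac12\mathrm{Unif}(I)$.

Fix $q=q_{n,a}$ with $a\ge1$, so that $q(0)=0$, and let $b=\sup_{D_{\rho'}}|q|$. The function $q\circ\varphi^{-1}$ is analytic and bounded by $b$ on $E_R$. Its $j$th Chebyshev coefficient thus has modulus at most $2bR^{-j}$ (Trefethen, 2013, Theorem 8.1). Interpolation is exact for $\mathsf T_j$ when $j\le k$. For $j>k$, its error at $\varphi(0)$ is at most $r^k+r^j\le2r^j$. Hence

$$\left|\int q\,d\sigma\right|\le4\eta b\sum_{j>k}(r/R)^j\le Cb\,\eta^{1/h'}.\tag{9}$$

For each $z\in D_{\rho'}$, some $u\in[p,1)$ satisfies $|z|^2/u+|1-z|^2/(1-u)<1/\rho'$. The binomial theorem then gives $\binom na|q(z)|^2/q(u)\le\rho'^{-n}$. Thus $\binom nab^2\le\rho'^{-n}\max_Iq$.

Markov's polynomial inequality states that $\max_I|q'|\le2n^2\max_Iq/|I|$. So $q\ge\frac12\max_Iq$ on a fraction at least $1/(4n^2)$ of $I$, and $\max_Iq\le16n^2\int q\,d\mu$. Combining these bounds with (9) gives $\chi_n\le Cn^3\rho'^{-n}\eta^{2/h'}$. The required sum converges because $\rho<\rho'$. □

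For odd $d$, define a law $\mathbb P$ as follows. Draw $\theta$ uniformly from $\{\pm1\}^d$. Independently for each $s\in\mathcal A$, draw $p^s\sim\mu$ and then $y_s\in\{\pm1\}^d$ with

$$\mathbb P(y_s=y\mid p^s,\theta)=2^{-d}\big(1+\phi(p^s)\operatorname{sign}\langle\theta,y\rangle\big).$$

For $s\notin\mathcal A$, put $p^s=1$ and $y_s=0$. Let $\mathbb Q$ be the same law with $\phi$ replaced by zero.

We use two standard estimates. A sum of $j$ fair signs takes any given value with probability at most $(j+1)^{-1/2}$. For even $j$, it is zero with probability at least $\frac12(j+1)^{-1/2}$.

Let $\bar y=\sum_s\pi(s)y_s$. A coordinate affects the majority exactly when the other $d-1$ terms of $\langle\theta,y\rangle$ cancel. Consequently,

$$\mathbb E_{\mathbb P}[\bar y\mid\theta]=\nu\theta\quad\text{for a number }\nu\text{ with}\quad\frac{\pi_0\eta}{2\sqrt d}\le\nu\le\frac\eta{\sqrt d}.\tag{10}$$

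By Hoeffding's inequality and (8),

$$\mathbb P(\|\bar y-\nu\theta\|_\infty>t)\le2d\,e^{-(1-\rho)Tt^2/2}.\tag{11}$$

**Lemma 6 (Information).** *Consider a procedure that is given $\theta$, the path of the token, the statuses along this path, and a random seed. At each active iteration it adaptively reads at most $m$ coordinates of $y_{s_t}$. The laws of its transcript, including the given data, satisfy*

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le Cm^2T\eta^{2/h'}/d .$$

*Proof.* The given data have the same law under $\mathbb P$ and $\mathbb Q$, so we condition on them. The vectors $y_s$ are then independent. If $s\in\mathcal A$ has $n$ visits, of which $a$ are active, then under $\mathbb P$ the vector $y_s$ has density $1+b_s\operatorname{sign}\langle\theta,y\rangle$ relative to the uniform law, where

$$b_s=\frac{\int q_{n,a}\phi\,d\mu}{\int q_{n,a}\,d\mu}\in\left[-\tfrac12,\tfrac12\right].$$

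Suppose that $i$ distinct coordinates of $y_s$ have been read, and a new one is requested. Under the uniform law, the conditional probability that it decides the majority is at most $(d-i)^{-1/2}$. The density is at least $1/2$. So under $\mathbb P$ the new coordinate has conditional mean of modulus at most $2|b_s|/\sqrt{d-i}$.

A sign with mean $b$ has divergence at most $b^2$ from a fair sign. This read therefore contributes at most $4b_s^2/(d-i)\le4b_s^2(i+1)/d$ to the chain rule for divergence.

Node $s$ is read at most $mN_s$ times, and not at all if $a=0$. Its total contribution is at most $4m^2N_s^2b_s^2\,\mathbb 1\{a\ge1\}/d$. Finally, $\mathbb E[b_s^2\mathbb 1\{a\ge1\}\mid N_s=n]=\chi_n$. Summing over $s$ and $n$ with (8) and Lemma 5 proves the claim. □

Now let $d=Km$, and split vectors into $K$ blocks of length $m$. Fix a smooth nondecreasing function $\Gamma$ that is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. With $\tanh$ applied coordinatewise, define

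$$a_k(\mathbf x)=\frac{\langle\theta_k,\tanh\mathbf x_k\rangle}m,\qquad\Pi_k=1-\Gamma\Big(\sum_{j<k}\big(1-\Gamma(a_j)\big)\Big),\qquad\Theta_k=\Pi_k\big(1-\Gamma(2a_k)\big),$$

$$H(\mathbf x)=\frac{\|\mathbf x\|^2}{2m}-\sum_{k=1}^K\Pi_k\,(1+a_k),\qquad B_z(\mathbf x)=\sum_{k=1}^K\Theta_k\,\frac{\langle z_k,\tanh\mathbf x_k\rangle}m .$$

The local objectives, and hence the global objective, are

$$f_s=c_0\big(\nu H-B_{y_s-\nu\theta}\big),\qquad f=c_0\big(\nu H-B_{\bar y-\nu\theta}\big).\tag{12}$$

Let $k(\mathbf x)$ be the first index with $a_k(\mathbf x)<1/8$, or $K+1$ if there is none.

**Lemma 7 (The hard functions).** *Suppose $\nu K\le1$.*

*(i) For a sufficiently small constant $c_0$, every realization of (12) satisfies Assumptions 2 and 3. Also, $\|\nabla B_z\|\le C\|z\|_\infty$.*

*(ii) If $k(\mathbf x)\le K$, then $\|\nabla H(\mathbf x)\|\ge1/(5m)$.*

*(iii) The value and gradient of $f_s$ at $\mathbf x$ can be computed from $\mathbf x$, $k(\mathbf x)$ and $\theta_1,\dots,\theta_{k(\mathbf x)-1}$ by reading at most one block of $y_s$.*

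*Proof.* The gate $\Pi_k$ is nondecreasing in each $a_j$. It is $1$ if $a_j\ge1/2$ for all $j<k$, and $0$ if $a_j\le1/4$ for some $j<k$. Since $\Theta_k>0$ forces $a_k<1/4$, the open sets $\{\Theta_k>0\}$ are disjoint.

(i) The function $1-\Gamma$ is nonnegative and has a bounded second derivative, so $\Gamma'^2\le C(1-\Gamma)$. Let $\Sigma=\sum_{j<k}(1-\Gamma(a_j))$. The derivatives of $\Pi_k$ vanish unless $\Sigma\le1/2$. In that region, $\|\nabla_a\Sigma\|^2\le C\Sigma\le C$, and $\nabla_a^2\Sigma$ is diagonal and bounded.

The $a_j$ depend on disjoint blocks and have bounded gradients and Hessians. Hence $\Pi_k$ and $\Theta_k$ have gradients and Hessians in $\mathbf x$ of norm at most $C$. By disjointness, $B_z$ and its first two derivatives have norm at most $C\|z\|_\infty$ on the union of the sets $\{\Theta_k>0\}$. The bounds extend to its closure by continuity, and $B_z$ vanishes elsewhere.

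Moreover, $\|\nabla^2H\|\le CK$, $H\ge-2K$ and $H(\mathbf 0)\le0$. Also $f_s-f=-c_0B_{y_s-\bar y}$. Since $\nu K\le1$, the smoothness constant, initial gap and heterogeneity are all at most $Cc_0$.

(ii) Take the first $k$ with $a_k<1/2$. Then $\Pi_k=1$, and monotonicity gives $\frac{\partial}{\partial a_k}\sum_j\Pi_j(1+a_j)\ge1$. Some coordinate $i$ has $\tanh t<1/2$, where $t=\theta_{k,i}x_{k,i}$. For this coordinate,

$$\theta_{k,i}\,\frac{\partial H}{\partial x_{k,i}}\le\frac{t-\operatorname{sech}^2t}m\le-\frac1{5m}.$$

The last inequality is clear if $t\le-1/5$. Otherwise $t<0.55$ and $\operatorname{sech}^2t\ge3/4$.

(iii) Let $k=k(\mathbf x)$. Near $\mathbf x$, all terms with index greater than $k$ vanish. If $k\le K$, then $\Theta_k=\Pi_k$ near $\mathbf x$. The two terms of $f_s/c_0$ with index $k$ then sum to

$$-\Pi_k\big(\nu+\langle y_{s,k},\tanh\mathbf x_k\rangle/m\big),$$

which does not involve $\theta_k$. Earlier terms involve only $\theta_1,\dots,\theta_{k-1}$ among the blocks of $\theta$. At most one $\Theta_j(\mathbf x)$ is positive. The others are at their minimum and have zero gradient, so their blocks of $y_s$ are not needed. □

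### B.3 Proof of Theorem 2

**First, choose the parameters.** Let $m$ be the least odd integer with $m\ge128(\log(T+1)+4)$. If $h'\le1/2$, put $K=1$. Otherwise, let $K$ be the largest odd integer not exceeding $T^{h'/(1+2h')}$. Put

$$\eta=c_1\left(\frac{K^2}{mT}\right)^{h'/2},$$

where $c_1\le1$ is a small constant. Since $K^2\le T$, Lemma 5 applies. By (10),

$$\nu K\le\big(K^{1+2h'}T^{-h'}\big)^{1/2}\le1,\qquad\nu^2\ge\frac{c\,K^{2h'-1}}{T^{h'}m^2}\ge\frac{c\,T^{-\alpha(h')}}{m^2}.\tag{13}$$

Run any algorithm on (12). Under $\mathbb Q$, use the same formula for $f_s$, with the same $\nu$. By Lemma 7(iii), a procedure as in Lemma 6 can simulate the run. For small $c_1$, its transcript satisfies $\mathrm{KL}(\mathbb P\|\mathbb Q)\le K$.

**Second, bound the probability of finishing.** Count the output as a final query, so that there are at most $T+1$ queries. Let $t_j$ be the index of the first query with $k(\mathbf x)>j$. Let $\mathcal E$ be the event that $t_K$ exists.

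Under $\mathbb Q$, fix all randomness except $\theta$, which remains uniform. Fix candidate values of $t_1\le\dots\le t_K$. If these values occur, every query before $t_j$ has $k(\mathbf x)\le j$. For such a query, $k(\mathbf x)$ and the reply are determined by $\theta_1,\dots,\theta_{j-1}$, by Lemma 7(iii). So query $t_j$ equals a point $\mathbf x^{(j)}$ that is a function of these blocks only.

Given these blocks, Hoeffding's inequality bounds the probability of $a_j(\mathbf x^{(j)})\ge1/8$ by $e^{-m/128}$. Multiplying over $j$ and summing over the candidate values gives

$$\mathbb Q(\mathcal E)\le(T+1)^Ke^{-mK/128}\le e^{-4K}.$$

The data processing inequality gives $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Thus $\mathbb P(\mathcal E)\le(K+\log2)/(4K)<1/2$.

**Third, bound the gradient.** By (13) and $\alpha(h')\le2/3$, we have $T\nu^2/m^2\ge cT^{1/3}/m^4$. For large $T$, (11) and Lemma 7(i) therefore give

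$$\sup_{\mathbf x}\|\nabla B_{\bar y-\nu\theta}(\mathbf x)\|\le\frac\nu{10m}$$

with $\mathbb P$-probability at least $3/4$. With probability at least $1/4$, this holds and $\mathcal E$ fails. In that case Lemma 7(ii) gives $\|\nabla f(\hat{\mathbf x})\|\ge c_0\nu/(10m)$. Hence

$$\mathbb E_{\mathbb P}\|\nabla f(\hat{\mathbf x})\|^2\ge c\,T^{-\alpha(h')}/m^4 .$$

Every instance in the support of the prior is admissible, so some instance attains this bound. For $h'=1$, all rates under the prior equal one. □

## C PROOF OF THEOREM 3

**Upper bound.** Normalize as in Appendix A.3, and let $W$ be the weight of Lemma 3 with $\eta=\varepsilon$. Iterate $\mathbf x\leftarrow\mathbf x-\mathbf v$, where $\mathbf v$ averages $\lceil AV(\varepsilon)/\varepsilon^2\rceil$ samples of $W\nabla f_s(\mathbf x)$. If $\|\mathbf v\|>1$, halt and return the current point.

While $f(\mathbf x)-f_*\le1/8$, (4) and (5) give $\|\mathbf v-\nabla f(\mathbf x)\|\le2\varepsilon$ with probability at least $1-\varepsilon^4$. In that case $\|\mathbf v\|\le1$, and

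$$f(\mathbf x-\mathbf v)-f_*\le f(\mathbf x)-f_*-\tfrac12\|\nabla f(\mathbf x)\|^2+2\varepsilon^2\le(1-\mu_0)\big(f(\mathbf x)-f_*\big)+2\varepsilon^2 .$$

For small $\varepsilon$, the gap stays at most $1/8$ and reaches $\mathcal O(\varepsilon^2)$ after $\mathcal O(\log(1/\varepsilon))$ steps. The output always has norm $\mathcal O(\log(1/\varepsilon))$, so failures contribute $\mathcal O(\varepsilon^2)$ to the expected error. The method uses $\tilde{\mathcal O}(\varepsilon^{-2-2\kappa})=\tilde{\mathcal O}(\varepsilon^{-2/h'})$ probes. We conclude as in Step 4 of Appendix A.3.

**Lower bound.** Use the prior of Appendix B with $d=m=1$ and $\eta=c_1T^{-h'/2}$. Let $f_s(x)=\frac L2x^2-c_0y_sx$. These functions are admissible for small $c_0$, and $f'(x)=Lx-c_0\bar y$.

For small $c_1$, Lemma 6 and Pinsker's inequality bound the total variation distance between the two transcript laws by $1/4$. Under $\mathbb Q$, the output is independent of $\theta$. Hence $\mathbb P(\theta\hat x\le0)\ge1/4$.

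Since $h'<1$, we have $T\nu^2\to\infty$. By (11), $\mathbb P(\theta\bar y\ge\nu/2)\ge7/8$ for large $T$. Thus $|f'(\hat x)|\ge c_0\nu/2$ with probability at least $1/8$. By (10), $\nu^2\ge cT^{-h'}$, which proves the bound. □
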